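# Linear Unlearning and the Number of Local Minima

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear unlearning replaces leave-one-out retraining by one Newton step per example. In a non-convex network the step stays near the minimum that training selected, and that selection has already used the example being left out. We determine the worst-case price of this selection. With high probability, and simultaneously at all robust minima, the estimate is within order $\sqrt{(\log M)/N}+(\log N)/\sqrt N$ of the test error. Here $N$ is the number of examples and $M$ the number of nondegenerate minima of the training cost. Only minima of nearly equal cost need be counted. The training algorithm is arbitrary, the number of weights may be proportional to $N$, the inputs need not be Gaussian, and no model is assumed for the targets. We also show that a robust minimum with subexponentially many competitors survives replacement of the entire training set.

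Two examples show that the rate in $M$ is optimal, and that the estimate can fail completely at a well-conditioned global minimum.

## 1 Introduction

Consider a neural network whose weights $w$ are fitted to $N$ examples by minimizing a regularized cost $C(w)$. We would like to know its test error without setting examples aside and without training $N$ further networks. For this purpose (Hansen & Larsen, 1996) proposed *linear unlearning*: remove each example by a Newton step, and test the resulting network on that example.

Their analysis takes as a hypothesis that retraining without an example returns nearly the same weights. Later guarantees secure this through convexity or related regularity conditions, see (Beirami *et al.*, 2017), (Giordano *et al.*, 2019) and (Wilson *et al.*, 2020). For convex costs the estimate remains consistent when the number of weights is proportional to $N$ (Rad & Maleki, 2020), (Bellec, 2026). A network, however, has many minima, and one example can decide which of them is chosen. No local step undoes that decision. Experiments indeed find that such steps imitate warm-started training better than retraining (Bae *et al.*, 2022).

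Non-convex costs have been analyzed under other restrictions. Empirical minima can be matched with population minima when examples greatly outnumber weights (Mei *et al.*, 2018). For proportionally many weights, minima have been characterized for Gaussian inputs and targets depending on a few projections (Vilucchio *et al.*, 2025), (Asgari *et al.*, 2025), (Montanari & Saeed, 2026). The test error can also be tracked along a prescribed gradient iteration (Han & Imaizumi, 2025). None of these results says when linear unlearning can be trusted at a minimum of unknown origin, on data from an unknown source.

In this paper we show that, after linear unlearning, *the minima obey the bound for a finite list of models fixed before seeing the data*. For the networks of section 3, with probability at least $1-\delta-e^{-N}$,

$$
|\widehat E_{\rm LOO}(w)-E_{\rm test}(w)|\le \text{const}\cdot\left(\sqrt{\frac{\log(M/\delta)}{N}}+\frac{\log N}{\sqrt N}\right)
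$$

at every *robust* minimum, meaning one whose curvature cannot be destroyed by a small fraction of the examples. Here $M$ counts the nondegenerate minima of the cost actually observed. The training error, in contrast, can be wrong by a constant in this regime. A plain union bound does not give the result, since the minima move, appear and disappear as the data change.

The same argument shows that, unless $M$ is exponentially large, every robust minimum can be followed while *all* examples are exchanged for new ones. Thus robust minima that are peculiar to one training set occur only in exponential numbers. This complements the evidence that such minima are hard to find in spin glasses (Huang & Sellke, 2025).

Several ideas are borrowed. The connection between exponentially many states and a bias in leave-one-out fields is a heuristic of the cavity method (Mézard & Parisi, 2003), as is the following of states (Zdeborová & Krzakala, 2010). Counting models by their cost recalls the shell bounds of (Langford & McAllester, 2004) for a fixed class. Our proof uses a paired second sample as in (Steinke & Zakynthinou, 2020), an exponentially weighted choice of a bad case as in (Bassily *et al.*, 2016), and the antisymmetry argument of (Chatterjee, 2007). Lemma 2 is modelled on the proof that groups of subexponential growth are amenable.

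## 2 Linear Unlearning At A Local Minimum

Let $z_1,\dots,z_N$ be independent examples with a common distribution. The loss and the cost are

$$
\epsilon(z,w)=\ell_z(X_zw),\qquad C(w)=\sum_{\beta=1}^N\epsilon(z_\beta,w)+\kappa|w|^2, \tag{1}
$$

where $w\in\mathbb R^m$, $\kappa>0$, $X_z$ is a $k\times m$ matrix and $\ell_z:\mathbb R^k\to\mathbb R$. In a feed-forward network, $X_zw$ lists the first-layer activations and the remaining weights. We abbreviate the subscript $z_\beta$ to $\beta$.

Let $w$ be a stationary point with Hessian $J$. Let $g_\beta$ and $D_\beta$ be the gradient and Hessian of $\ell_\beta$ at $X_\beta w$, and put $J_\beta=J-X_\beta^\top D_\beta X_\beta$. Linear unlearning gives¹

$$
w_\beta=w+J_\beta^{-1}X_\beta^\top g_\beta,\qquad \widehat E_{\rm LOO}(w)=\frac1N\sum_{\beta=1}^N\epsilon(z_\beta,w_\beta). \tag{2}
$$

The quantity to be estimated is $E_{\rm test}(w)=\langle\epsilon(z,w)\rangle_z$, the expected loss on a new example.

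We assume throughout that, for a constant $K\ge2$:

**(A)** $0\le\ell_z\le K$, the derivatives of $\ell_z$ of orders one to four are continuous with operator norm at most $K$, and $\langle X_z^\top X_z\rangle_z\preceq (K/N)I$.

Fix $L\in[0,K]$ with $\nabla^2\ell_z\succeq-LI$, and fix $\gamma\in(0,1]$. Let $z_{N+1},\dots,z_{2N}$ be a second, independent sample. It is not used by the estimator. For a number $\chi\le\sqrt N$, let $\mathcal G$ be the event that both of the following hold.

**(G1)** $\sum_{\alpha=1}^{2N}X_\alpha^\top X_\alpha\preceq KI$, and $\|X_\alpha\|_F^2\le K$ for all $\alpha$.

**(G2)** For all symmetric $D_1,\dots,D_{2N}$ of norm at most $K$ such that $J=2\kappa I+\sum_\alpha X_\alpha^\top D_\alpha X_\alpha\succeq(\gamma/2)I$,

$$
\sum_{\alpha\ne\beta}\|X_\alpha J^{-1}X_\beta^\top\|_F^4\le\chi .
$$

Condition (G2) says that examples rarely interact strongly, which is what makes one Newton step accurate. If $X_z=I/\sqrt N$ and $m\le KN$, then $\mathcal G$ always holds with $\chi=O(1)$. This case admits any data distribution and any architecture satisfying (A), but the unlearning correction is only $O(1/N)$. Section 3 verifies $\mathcal G$ in a setting where the correction is of order one.

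For $S\subseteq\{1,\dots,2N\}$, let $C_S$ be the cost (1) formed from the examples in $S$.

**Definition** *A stationary point $w$ of $C_S$ is an $\eta$-robust minimum if*

$$
J_S^B(w)\equiv2\kappa I+\sum_{\alpha\in S\setminus B}X_\alpha^\top\nabla^2\ell_\alpha(X_\alpha w)X_\alpha-L\sum_{\alpha\in B}X_\alpha^\top X_\alpha\succeq\eta I \tag{3}
$$

*for every $B\subseteq\{1,\dots,2N\}$ with $|B|\le\eta N$.*

This is a condition on the curvature at one point, and it says nothing about how the point was found. An ordinary Hessian gap suffices: $w$ is $\gamma$-robust if

$$
\nabla^2C_S(w)\succeq(\gamma+2K\zeta)I,\qquad \zeta=\max_{|B|\le\gamma N}\Big\|\sum_{\alpha\in B}X_\alpha^\top X_\alpha\Big\|. \tag{4}
$$

Next we count the competitors of $w$. Let $M_n(w)$ be the number of stationary points $v$ of the same cost with Hessian at least $(\gamma/2)I$ and $|C(v)-C(w)|\le n$. For a confidence parameter $\delta\in(0,1)$, define

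$$
\omega(w)=\min_{n\in\{1,\dots,N\}}\left[\frac nN+\frac{\log\big(NM_n(w)/\delta\big)}{n}\right]. \tag{5}
$$

If there are $M$ such stationary points at all cost levels together, and $\log(NM/\delta)\le N$, then $\omega(w)\le3\sqrt{\log(NM/\delta)/N}$.

Constants, including those in $\lesssim$ and $O(\cdot)$, depend only on $K,\kappa,\gamma$, and $N$ is assumed to exceed such a constant. We often use (G1) in the form $|\sum X_\alpha^\top v_\alpha|^2\le K\sum|v_\alpha|^2$. It shows that every stationary point has $|w|\lesssim\sqrt N$, and hence cost $O(N)$. By (A),

$$
|E_{\rm test}(v)-E_{\rm test}(w)|\lesssim|v-w|/\sqrt N. \tag{6}
$$

¹ This is equation (8) of (Hansen & Larsen, 1996) inserted in their equation (10). We do not also linearize the loss, because the prediction on the removed example can change by a constant.

### 2.1 Continuation Of Minima

**Lemma 1** *Assume (G1). There are constants $r,\varrho>0$ with the following property. Let $w$ be $\eta$-robust for $C_S$, where $\gamma/2\le\eta\le\gamma$, and let $j=|S\triangle S'|\le2rN$. Then $C_{S'}$ has Hessian at least $(3\gamma/8)I$ on the ball $|v-w|\le\varrho\sqrt N$, and has exactly one stationary point $w'$ there. This point is $(\eta-\gamma/8)$-robust, and*

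$$
|w'-w|\lesssim\sqrt j,\qquad |w'-w|\le\varrho\sqrt N/8,\qquad |C_{S'}(w')-C_S(w)|\le Kj. \tag{7}
$$

**Proof** Take $v$ in the ball and $|B|\le(\eta-\gamma/8)N$. Form $B'$ by adding to $B$ the set $S\triangle S'$ and all $\alpha$ with $|X_\alpha(v-w)|>\gamma/(8K^2)$. By (G1) there are $O(\varrho^2N)$ of the latter, so $|B'|\le\eta N$ when $r$ and $\varrho$ are small. The matrix (3) decreases as $B$ grows. Hence

$$
J_{S'}^B(v)\succeq J_{S'}^{B'}(v)=J_S^{B'}(v)\succeq J_S^{B'}(w)-\tfrac\gamma8I\succeq(\eta-\tfrac\gamma8)I .
$$

Taking $B$ empty gives strong convexity. Since $|\nabla C_{S'}(w)|\le K^{3/2}\sqrt j$, the minimizer $w'$ over the ball is within $O(\sqrt j)$ of $w$. For small $r$ this distance is at most $\varrho\sqrt N/8$, so $w'$ is stationary. Finally, $w$ and $w'$ minimize over the same ball two functions that differ by at most $Kj$. ■

We call $w'$ the *continuation* of $w$ to $S'$. Uniqueness and the second bound in (7) have two consequences. Distinct minima have distinct continuations. Moreover, if $w'$ and $w''$ are continuations of $w$, then $w''$ is the continuation of $w'$ whenever the latter is defined.

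### 2.2 Ensemble Of Minima

Fix $2N$ examples satisfying (G1), and pair $z_i$ with $z_{N+i}$. A vector $\sigma\in\{0,1\}^N$ selects the training set $\{i+N\sigma_i\}$, whose cost we denote by $C_\sigma$. Exchanges within pairs preserve the distribution of the examples, the conditions (G1) and (G2), and the definition of robustness. To bound the probability of a bad event for $C$, it therefore suffices to bound the fraction of $\sigma$ for which it occurs for $C_\sigma$.

A *state* is a pair $s=(\sigma,w)$ in which $w$ is $\gamma/2$-robust for $C_\sigma$. The *flip* $\tau_is$ changes $\sigma_i$ and continues $w$. It is defined when the result is a state, and then $\tau_i\tau_is=s$.

Put $R=\lfloor rN\rfloor$. Given a set $\mathcal A$ of $\gamma$-robust states, let $\operatorname{dist}(s)$ be the least number of flips leading from $\mathcal A$ to $s$. By induction along a shortest path, a state with $\operatorname{dist}(s)\le R$ is the continuation of any nearest member of $\mathcal A$. It is therefore $7\gamma/8$-robust, and all its flips are defined. If $\operatorname{dist}(s)\le R-2$, then also $\tau_i\tau_js=\tau_j\tau_is$.

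To a $\gamma$-robust state with $\omega(s)\le1$ we assign a *type*, consisting of:

- the least minimizer $n$ in (5);
- the power of two $\bar M$ with $\bar M/2<M_n(w)\le\bar M$;
- the integers $\lfloor C_\sigma(w)\rfloor$ and $\lfloor NE_{\rm test}(w)\rfloor$.

There are $O(N^4)$ types. The number $\bar\omega=n/N+\log(N\bar M/\delta)/n$ depends only on the type and satisfies $\omega(s)\le\bar\omega\le2\omega(s)$. Call a set $\mathcal A$ of states of one type *large* if $|\mathcal A|\ge\delta N^{-5}2^N$. If the bad states of each type form a set that is not large, then at most a fraction $\delta/4$ of all $\sigma$ carry a bad state.

The central observation is that near any large set there is an ensemble which hardly notices the exchange of one example.

**Lemma 2** *Let $\mathcal A$ be large. There are an integer $t\le R$ and a number $\theta>0$, with $t/N+\theta\lesssim\bar\omega$, such that the following holds. For every function $f\ge0$ on states that vanishes on $\mathcal A$, there is a probability distribution $\mu$ on $\mathcal U=\{s:\operatorname{dist}(s)\le t\}$ with*

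$$
\langle f\rangle_\mu\le\theta t,\qquad |\langle\phi\rangle_\mu|\le2\theta+\big\langle|f\circ\tau_i-f|\big\rangle_\mu . \tag{8}
$$

*The second bound holds for every $i$ and every $\phi$ such that $|\phi|\le1$ and $\phi\circ\tau_i=-\phi$ on $\mathcal U$.*

**Proof** Take $t=\lfloor cn\rfloor$, with $c$ so small that $t\le R$ and $1+4Kt\le n$. As $\omega\le1$ forces $n\ge\log N$, we have $t\gtrsim n$. Put $\theta=\log(N^6\bar M/\delta)/t$.

We first bound the size of $\mathcal U$. Suppose some state of $\mathcal U$ has training set $\sigma'$. Choose one $(\sigma,w)\in\mathcal A$ such that $\sigma$ and $\sigma'$ differ in at most $t$ places. Continue to $\sigma$ *all* states of $\mathcal U$ with training set $\sigma'$. The results are distinct $3\gamma/4$-robust minima of $C_\sigma$. All members of $\mathcal A$ have costs in one unit interval, so by (7) these minima have cost within $1+4Kt\le n$ of $C_\sigma(w)$. There are consequently at most $\bar M$ of them. Thus $|\mathcal U|\le\bar M2^N$, and

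$$
|\mathcal U|/|\mathcal A|\le e^{\theta t}/N. \tag{9}
$$

Define $\mu(s)=Z^{-1}\exp[-f(s)-\theta\operatorname{dist}(s)]$ on $\mathcal U$, and $\mu=0$ elsewhere. The normalizer satisfies $Z\ge|\mathcal A|$. The entropy of $\mu$ equals $\langle f+\theta\operatorname{dist}\rangle_\mu+\log Z$ and is at most $\log|\mathcal U|$. With (9), this proves the first bound. It also follows from (9) that the states at distance exactly $t$ have total probability at most $1/N\le\theta$.

Grouping the states into pairs $\{s,\tau_is\}$ gives

$$
|\langle\phi\rangle_\mu|\le\sum_{s\in\mathcal U}\big(\mu(s)-\mu(\tau_is)\big)_+ .
$$

The states at distance $t$ contribute at most $\theta$. For any other $s$ we have $\tau_is\in\mathcal U$, and $1-e^{-x}\le x$ bounds the summand by $\mu(s)(\theta+|f(\tau_is)-f(s)|)$. ■

### 2.3 Generalization Error Estimate

Let $Y_i$ be the matrix obtained by stacking $X_i$ and $X_{N+i}$. In this subsection, for a state $s=(\sigma,w)$, we write $\ell_i$ for the loss of the selected member of pair $i$ and $\bar\ell_i$ for that of the other member. Both are regarded as functions of $Y_iw$, and $g_i,D_i$ are the derivatives of $\ell_i$. Thus (2) reads $w_i=w+J_i^{-1}Y_i^\top g_i$.

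Let $w_{-i}$ be the continuation of $w$ to the training set with pair $i$ omitted. Put $\psi_i=\ell_i-\bar\ell_i$ and

$$
\Phi(s)=\sum_i\psi_i(Y_iw_i),\qquad \phi_i(s)=\psi_i(Y_iw_{-i}).
$$

The states $s$ and $\tau_is$ have the same $w_{-i}$. Hence $\phi_i\circ\tau_i=-\phi_i$.

A single flip might change $\Phi$ by as much as $\sqrt N$. We show that the average change is bounded.

**Lemma 3** *On $\mathcal G$, every state whose flips are all defined satisfies*

$$
\Big|\Phi(s)-\sum_i\phi_i(s)\Big|\lesssim\sqrt{N\chi},\qquad \sum_i|\Phi(\tau_is)-\Phi(s)|\lesssim N. \tag{10}
$$

**Proof** Put $p_{ij}=\|Y_iJ^{-1}Y_j^\top\|_F=p_{ji}$ and $T_i=Y_iJ_i^{-1}Y_i^\top$. By lemma 1, $J^{-1}$ and $J_i^{-1}$ have norm $O(1)$. From (G1) and the identity $Y_iJ_i^{-1}=(I+T_iD_i)Y_iJ^{-1}$ we get

$$
\sum_jp_{ij}^2\lesssim1,\qquad \|Y_iJ_i^{-1}Y_j^\top\|_F\lesssim p_{ij}. \tag{11}
$$

With $\rho_i^2=\sum_{j\ne i}p_{ij}^4$, condition (G2) gives $\sum_i\rho_i^2\lesssim\chi$.

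*Response to one example.* Replace $\ell_i$ by $\tilde\ell$, which is either $0$ or $\bar\ell_i$, and let $w+\Delta$ be the continuation. Let $\Delta^\circ$ minimize

$$
u\mapsto\tfrac12u^\top J_iu-g_i^\top Y_iu+\tilde\ell\big(Y_i(w+u)\big).
$$

Then $\Delta^\circ=J_i^{-1}Y_i^\top e$ for some $|e|\le2K$. So $|\Delta^\circ|\lesssim1$ and $|Y_j\Delta^\circ|\lesssim p_{ij}$. The gradient of the new cost at $w+\Delta^\circ$ consists only of Taylor remainders, $\sum_{j\ne i}Y_j^\top O(|Y_j\Delta^\circ|^2)$, and has norm $O(\rho_i)$. Strong convexity gives

$$
|\Delta-\Delta^\circ|\lesssim\rho_i. \tag{12}
$$

For $\tilde\ell=0$ this says $|w_{-i}-w_i|\lesssim\rho_i$. The first claim follows by the Cauchy–Schwarz inequality.

*Smoothness of the estimate.* For $v$ in the ball of lemma 1 about $w$, define

$$
\Phi_\sigma(v)=\sum_j\psi_j(h_j),\qquad h_j=Y_jv+T_jg_j,
$$

with all gradients and Hessians evaluated at $v$. Then $\Phi_\sigma(w)=\Phi(s)$, and (11) holds throughout the ball. Let primes denote derivatives along a unit vector $u$, and put $a_l=|Y_lu|$, so that $\sum a_l^2\le K$. We have $\|D_l'\|\lesssim a_l$, $\|D_l''\|\lesssim a_l^2$, and

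$$
T_j'=-Y_jJ_j^{-1}J_j'J_j^{-1}Y_j^\top,\qquad T_j''=Y_jJ_j^{-1}\big(2J_j'J_j^{-1}J_j'-J_j''\big)J_j^{-1}Y_j^\top .
$$

By (G1) and (11), both $\|J_j'J_j^{-1}Y_j^\top\|^2$ and $\|Y_jJ_j^{-1}J_j''J_j^{-1}Y_j^\top\|$ are $O(\sum_lp_{jl}^2a_l^2)$. Therefore

$$
\sum_j\big(\|T_j'\|^2+\|T_j''\|\big)\lesssim\sum_{j,l}p_{jl}^2a_l^2\lesssim1 .
$$

Since $|g_j'|\lesssim a_j$ and $|g_j''|\lesssim a_j^2$, it follows that $\sum_j(|h_j'|^2+|h_j''|)\lesssim1$. Hence

$$
|\nabla\Phi_\sigma|\lesssim\sqrt N,\qquad\|\nabla^2\Phi_\sigma\|\lesssim1. \tag{13}
$$

Changing $\sigma_i$ at fixed $v$ changes $\Phi_\sigma(v)$ by $O(1)$. Indeed, term $i$ is bounded. For $j\ne i$, the resolvent identity shows that $T_j$ changes by $O(p_{ji}\tilde p_{ji})$, where the tilde refers to the new training set. These changes sum to $O(1)$ by (11).

*Average over flips.* Let $\Delta_i$ be the change of weights under $\tau_i$. Since $|\Delta_i|\lesssim1$, the preceding step gives

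$$
\Phi(\tau_is)-\Phi(s)=\nabla\Phi_\sigma(w)^\top\Delta_i+O(1).
$$

Subtracting the two stationarity equations gives

$$
J\Delta_i=Y_i^\top O(1)+\sum_{j\ne i}Y_j^\top O(|Y_j\Delta_i|^2).
$$

Put $q_j=|Y_jJ^{-1}\nabla\Phi_\sigma(w)|$. By (13), $\sum q_j^2\lesssim N$, so $\sum q_j\lesssim N$ and $\max q_j\lesssim\sqrt N$. Splitting $\Delta_i$ according to (12), we obtain

$$
\sum_i|\nabla\Phi_\sigma(w)^\top\Delta_i|\lesssim\sum_iq_i+\sum_{i\ne j}q_jp_{ij}^2+\max_jq_j\sum_i\rho_i^2\lesssim N+\sqrt N\chi\lesssim N .\qquad■
$$

**Theorem 1** *There is a constant $c_1$ such that, with probability at least $\Pr(\mathcal G)-\delta$, **every** $\gamma$-robust minimum $w$ of $C$ satisfies*

$$
|\widehat E_{\rm LOO}(w)-E_{\rm test}(w)|\le c_1\Big(\omega(w)+\sqrt{\chi/N}\Big). \tag{14}
$$

**Proof** The loss is bounded, so we need only consider $\omega(w)\le1$. Fix $2N$ examples in $\mathcal G$, a type, and $\eta>0$. Suppose that the set $\mathcal A$ of states of this type with $\Phi\ge N\eta$ is large. Apply lemma 2 with $f=\theta(N\eta-\Phi)_+$. The first bound in (8) gives

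$$
\langle\Phi\rangle_\mu\ge N\eta-t .
$$

Apply the second bound to $\phi_i/K$, sum over $i$, and use both parts of (10). This gives

$$
\langle\Phi\rangle_\mu\le O(\sqrt{N\chi})+2KN\theta+K\theta\sum_i\big\langle|\Phi\circ\tau_i-\Phi|\big\rangle_\mu\lesssim\sqrt{N\chi}+N\theta .
$$

Thus $\eta\lesssim\bar\omega+\sqrt{\chi/N}$. If $\eta$ is a sufficiently large multiple of the right-hand side, $\mathcal A$ cannot be large. The same argument applies to $-\Phi$. Hence, outside a subset of $\mathcal G$ of probability at most $\delta/2$, all the minima in question satisfy

$$
\Big|\widehat E_{\rm LOO}(w)-\frac1N\sum_\beta\epsilon(z_{N+\beta},w_\beta)\Big|\lesssim\omega(w)+\sqrt{\chi/N}. \tag{15}
$$

It remains to remove the second sample. Condition on a training set compatible with (G1). Consider its stationary points with $J\succeq(\gamma/2)I$ and all $J_\beta$ invertible. These are determined by the training set and include every $\gamma$-robust minimum. Their costs lie in $O(N)$ unit intervals, so $\sum_w1/M_1(w)\lesssim N$.

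Apply Hoeffding's inequality to each such $w$, with failure probability $\delta/(N^2M_1(w))$. The total failure probability is at most $\delta/2$. Otherwise, the average in (15) differs from $N^{-1}\sum_\beta E_{\rm test}(w_\beta)$ by

$$
O\Big(\sqrt{\log(NM_1(w)/\delta)/N}\Big)=O(\omega(w)),
$$

where we used $M_1\le M_n$ and the arithmetic–geometric mean inequality. At a robust minimum $|w_\beta-w|\lesssim1$, so (6) gives $E_{\rm test}(w_\beta)=E_{\rm test}(w)+O(N^{-1/2})$. ■

Because (14) holds at all robust minima at once, it covers training of any duration, global search, and selection among restarts by $\widehat E_{\rm LOO}$ itself. Minima at distant cost levels do not matter, however numerous they are.

### 2.4 Unlearning The Whole Training Set

Lemma 1 follows a minimum while a small fraction of the examples is changed. It cannot simply be iterated, since each application may lose curvature. The ensemble shows that these losses do not accumulate. Let $C'$ be the cost formed from the second sample.

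**Theorem 2** *There are constants $c_2,c_3>0$ such that the following holds with probability at least $\Pr(\mathrm{G1})-\delta$. Every $\gamma$-robust minimum $w$ of $C$ with $\omega(w)\le c_2$ can be continued through the successive replacement of $z_1,\dots,z_N$ by $z_{N+1},\dots,z_{2N}$. All minima along the way are $7\gamma/8$-robust, and the last one, $w'$, satisfies*

$$
\frac{|C'(w')-C(w)|}N\le c_3\,\omega(w),\qquad|E_{\rm test}(w')-E_{\rm test}(w)|\le c_3\sqrt{\omega(w)}. \tag{16}
$$

**Proof** Let $\mathcal A$ consist of the states of one type that have $\omega\le c_2$ and violate the conclusion under the flips $\tau_1,\dots,\tau_N$. It suffices to show that $\mathcal A$ is not large. Suppose it is, and take $\mu$ from lemma 2 with $f=0$.

Call $N$ and the multiples of $\lfloor R/4\rfloor$ in $[0,N]$ *checkpoints*. There are $O(1)$ of them. For $0\le i\le N$, define

$$
G_i(s)=\min\Big\{R/2,\ \max_{\text{checkpoints }j\ge i}\operatorname{dist}(\tau_j\cdots\tau_{i+1}s)\Big\}.
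$$

An empty product is the identity, and we set $G_i(s)=R/2$ if $\tau_N\cdots\tau_{i+1}s$ is undefined.

One flip changes $G_i$ by at most one. To see this, suppose $G_i(s)<R/2$. Every point of the path from $s$ is within $R/4$ steps of a checkpoint on that path, and so has distance below $3R/4$. The flips therefore commute along the path, and the path from $\tau_ls$ is its image under $\tau_l$. Hence $G_i(\tau_ls)\le G_i(s)+1$. This inequality is trivial when $G_i(s)=R/2$, and the reverse inequality follows by symmetry.

We may thus apply (8) to $\phi=G_i\circ\tau_i-G_i$, obtaining $\langle G_i\circ\tau_i\rangle_\mu\le\langle G_i\rangle_\mu+2\theta$. On $\mathcal U$ we also have $G_N\le t$ and

$$
G_{i-1}\le G_i\circ\tau_i+t\cdot\mathbf 1\{i-1\text{ is a checkpoint}\}.
$$

Summing over $i$ gives $\langle G_0\rangle_\mu\lesssim t+N\theta\lesssim N\bar\omega$. Every state of $\mathcal U$ is within $t$ flips of $\mathcal A$. Hence some $s\in\mathcal A$ has $G_0(s)\lesssim N\bar\omega$.

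For small $c_2$ this is less than $R/2$. The whole path from $s$ is then defined and consists of $7\gamma/8$-robust minima. Its endpoint is within $O(N\bar\omega)$ flips of a member of $\mathcal A$. That member has the same type as $s$, so its cost is within $1$ and its test error within $1/N$ of those of $s$. Now (6) and (7) give (16) for a suitable $c_3$, contradicting $s\in\mathcal A$. ■

Theorem 2 turns unlearning into a training method. The exchanges can be made in $O(1)$ blocks of $R$ examples. By lemma 1, each block is a strongly convex problem of bounded condition number, started inside its region of convexity. Gradient descent therefore passes from $w$ to $w'$, or back, to accuracy $\eta\sqrt N$ in $O(1+\log(1/\eta))$ passes through the data.

In particular, let $w$ be a global minimizer of $C$ to which the theorem applies. The bounded differences inequality gives $|\min C-\min C'|\lesssim\sqrt{N\log(2/\delta)}$ with probability at least $1-\delta$. Then $C'(w')\le\min C'+O(N\omega(w))$. One solved training set thus provides a nearly global solution for an independent one.

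The two theorems can also be read as a lower bound on the number of minima.

**Corollary 1** *Fix $\eta>0$, let $N$ be sufficiently large, and assume the conclusions of theorems 1 and 2. Suppose a $\gamma$-robust minimum $w$ has $|\widehat E_{\rm LOO}(w)-E_{\rm test}(w)|>\eta$, or cannot be continued to the second sample. Then, for a constant $c>0$ depending also on $\eta$,*

$$
M_n(w)\ge e^{cn}\qquad\text{for all }\ c^{-1}\log(N/\delta)\le n\le cN. \tag{17}
$$

**Proof** Since $\sqrt{\chi/N}\le N^{-1/4}$, either hypothesis forces $\omega(w)\ge3c$ for some such $c$. For $n\le cN$, definition (5) then gives $\log(NM_n(w)/\delta)\ge2cn$. ■

## 3 Mean Square Error Learning

We now specialize to feed-forward regression. Let

$$
F(x;w)=F_0(W^\top x,a),\qquad w=(W,\sqrt N\,a),\qquad\epsilon(z,w)=(y-F(x;w))^2. \tag{18}
$$

Here $W$ is a $d\times k_0$ matrix of first-layer weights, and $a\in\mathbb R^{k_1}$ holds the biases and all later layers. All weights are trained. The function $F_0$ is fixed and bounded, with bounded continuous derivatives up to order four. An example is a tanh network of any fixed depth whose later weights pass through a smooth saturating function. The targets are bounded, and their conditional distribution given $x$ is arbitrary.

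For the inputs we assume

$$
x=N^{-1/2}Q(\xi),\qquad\langle x\rangle=0,\qquad d\le K_0N, \tag{19}
$$

where $\xi$ is a standard Gaussian vector of any dimension and $Q$ is $K_0$-Lipschitz. This includes correlated Gaussian inputs, independent uniform inputs, and centered outputs of a Lipschitz generative network. Constants may now depend on $K_0$, $F_0$ and the bound on the targets.

**Theorem 3** *Under (18) and (19), assumption (A) holds, and $\Pr(\mathcal G)\ge1-e^{-N}$ with $\chi=O(\log^2N)$. Consequently, with probability at least $1-\delta-e^{-N}$, every $\gamma$-robust minimum satisfies*

$$
|\widehat E_{\rm LOO}(w)-E_{\rm test}(w)|\lesssim\omega(w)+\frac{\log N}{\sqrt N}.
$$

**Proof** Take $X_zw=(W^\top x,a)$. We use Gaussian concentration (Boucheron *et al.*, 2013): a $1$-Lipschitz function of a standard Gaussian vector exceeds its mean, or its median, by $u$ with probability at most $e^{-u^2/2}$. Applied to linear functions of $x$, it gives

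$$
\langle|X_zv|^4\rangle_z^{1/4}\lesssim|v|/\sqrt N \tag{20}
$$

for every fixed $v$. This and the assumptions on $F_0$ prove (A).

The $2N\times d$ input matrix $\mathbf X$ is centered. In Frobenius norm it is a $K_0/\sqrt N$-Lipschitz function of a standard Gaussian vector. A union bound for $u^\top\mathbf Xv$ over $1/4$-nets of the two unit spheres shows that $\|\mathbf X\|\le K_1$ with probability at least $1-e^{-2N}$, for a constant $K_1$. This event implies (G1) for a suitable $K$.

For (G2), choose a smooth compactly supported function $H$ with $H(\lambda)=1/\lambda$ on $[\gamma/2,2\kappa+K^2]$. Fix $D_1,\dots,D_{2N}$ and put

$$
\Psi(\mathbf X)=\Big(\sum_{\alpha\ne\beta}\|X_\alpha H(J)X_\beta^\top\|_F^4\Big)^{1/4}.
$$

With $J_\alpha=J-X_\alpha^\top D_\alpha X_\alpha$, Duhamel's formula gives

$$
X_\alpha e^{\mathrm itJ}X_\beta^\top=X_\alpha e^{\mathrm itJ_\alpha}X_\beta^\top+\mathrm i\int_0^t\big(X_\alpha e^{\mathrm i(t-u)J}X_\alpha^\top D_\alpha\big)\,X_\alpha e^{\mathrm iuJ_\alpha}X_\beta^\top\,du .
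$$

On $\|\mathbf X\|\le K_1$, the factor in parentheses and $X_\beta$ are bounded. Moreover, $X_\alpha$ is independent of $J_\alpha$ and $X_\beta$. By (20), the left-hand side restricted to this event has $L^4$ norm $O((1+|t|)/\sqrt N)$. Integrating against the Fourier transform of $H$ and summing over pairs gives

$$
\big\langle\Psi^4\,\mathbf 1\{\|\mathbf X\|\le K_1\}\big\rangle\lesssim1 .
$$

A Lipschitz scalar function, applied to symmetric matrices, is Lipschitz in Frobenius norm. Hence $\Psi$ is $O(1)$-Lipschitz on $\|\mathbf X\|\le K_1$. Extend it to all $\mathbf X$ with the same constant. By Markov's inequality the extension has median $O(1)$. By concentration it exceeds its median by $u$ with probability at most $e^{-cNu^2}$.

Finally, take a net of the matrices $D_\alpha$ with mesh $N^{-1/2}$ in operator norm. It has $e^{O(N\log N)}$ elements. Passing to the nearest element changes $J$ by $O(1)$ in Frobenius norm, since $m=O(N)$, and thus changes $\Psi$ by $O(1)$. A union bound, with $u$ a large multiple of $\sqrt{\log N}$, gives $\Psi\lesssim\sqrt{\log N}$ for all choices of the $D_\alpha$. When $J\succeq(\gamma/2)I$ we have $H(J)=J^{-1}$, which proves (G2). ■

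The net argument for $\|\mathbf X\|$, applied to all sets of at most $\gamma N$ rows, gives $\zeta=O(d/N+\gamma\log(e/\gamma))$ with high probability. The constant here does not depend on $\gamma$. By (4), every minimum whose Hessian gap is a positive constant exceeding a fixed multiple of $d/N$ is therefore covered, for a suitably small $\gamma$.

## 4 Examples

We first show that the dependence on the number of minima cannot be improved, even at the global minimum.

**Theorem 4** *For $\log N\le m\le N$ there is a problem satisfying (A) and $\mathcal G$, with absolute constants $K,\kappa,\gamma,\chi$, that has at most $e^{O(m)}$ stationary points with Hessian at least $(\gamma/2)I$. Its global minimizers are $\gamma$-robust and, with probability at least $1/2$, satisfy $E_{\rm test}-\widehat E_{\rm LOO}\gtrsim\sqrt{m/N}$.*

**Proof** Choose $\lceil e^{cm}\rceil$ unit vectors $a_j\in\mathbb R^m$ at mutual distance at least one. Let $b$ be a smooth, radially non-increasing function supported in $|a|<1/2$, with $b(a)=1-|a|^2$ for $|a|\le1/4$. An example $z$ is a vector of independent fair signs $z(j)$. Take $X_z=I/\sqrt N$, $\kappa=1/100$ and

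$$
\ell_z(a)=3-\sum_j(2+z(j))\,b(a-a_j).
$$

Write $a=w/\sqrt N$. All stationary points have $|a|\le2$. Those with Hessian at least $(\gamma/2)I$ are separated by a constant in $a$, because the Hessian is Lipschitz in $a$. A volume comparison bounds their number by $e^{O(m)}$.

Let $\bar z_j$ be the training mean of $z(j)$, and put $u_j=2+\bar z_j\in[1,3]$. On $|a-a_j|\le1/4$, the minimum of $C/N$ is $3-u_j+\kappa u_j/(u_j+\kappa)$, which decreases with $u_j$. Outside these balls, $C/N\ge3-\frac{15}{16}\max_ju_j$. A global minimizer therefore lies in a ball with the largest $\bar z_j$.

There every example has curvature at least $2I$, so (3) holds for small $\gamma$. Unlearning changes each loss by $O(1/N)$. Thus

$$
E_{\rm test}-\widehat E_{\rm LOO}=b(a-a_j)\max_l\bar z_l+O(1/N),\qquad b(a-a_j)\ge\tfrac{15}{16}.
$$

The $\bar z_l$ are independent, and the binomial tail satisfies $\Pr(\bar z_l\ge u)\ge e^{-O(1+Nu^2)}$ for $0\le u\le1/2$. Their maximum is therefore at least a constant times $\sqrt{m/N}$ with probability at least $1/2$. ■

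The second example is a single neuron with Gaussian inputs and weight decay. Let $N=16d$ and $x\sim\mathcal N(0,I_d/N)$. Let $y$ be uniform on the circle and independent of $x$. The loss is

$$
\epsilon(z,w)=1-\cos(w^\top x-y),
$$

which is half the squared error between the points of the unit circle with angles $w^\top x$ and $y$. Here $L=1$, and $E_{\rm test}(w)=1$ for every $w$.

**Theorem 5** *There is $\gamma>0$ such that, for every sufficiently small $\eta>0$, some $\kappa>0$ has the following property. With probability tending to one, every global minimizer is $\gamma$-robust and has $\widehat E_{\rm LOO}\le30\eta^2$, although its test error is $1$.*

**Proof** Choose $\rho$ so large that a centered Gaussian of variance at least $\rho^2$, reduced modulo $2\pi$, has density at most $(1+\eta^4)/(2\pi)$. By a volume comparison, a ball of radius $\rho'\sqrt N$ about the origin contains $\lceil(\pi/\eta)^N\rceil$ points at mutual distance at least $\rho\sqrt N$, where $\rho'$ depends only on $\eta$.

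Let $Z$ count those points for which all $N$ residual angles lie in $[-\eta,\eta]$. Each point qualifies with probability $(\eta/\pi)^N$, and each pair with probability at most $(1+\eta^4)^N(\eta/\pi)^{2N}$. Hence

$$
\Pr(Z>0)\ge\langle Z\rangle^2/\langle Z^2\rangle\ge\tfrac12e^{-\eta^4N}.
$$

Let $E_*$ be the least mean training loss among these points. It is at most $\eta^2/2$ when $Z>0$. By the bounded differences inequality, $E_*$ deviates from its mean by $u$ in a given direction with probability at most $e^{-Nu^2/2}$. It follows that $\langle E_*\rangle\le(\frac12+\sqrt2)\eta^2+o(1)$, and that $E_*\le2\eta^2$ with probability tending to one. With $\kappa=(\eta/\rho')^2$, every global minimizer then has mean training loss at most $3\eta^2$. At most $6\eta^2N$ of its examples have curvature $\cos(w^\top x_\beta-y_\beta)<1/2$.

The largest and, for $n\ge d$, the smallest singular value of an $n\times d$ standard Gaussian matrix obey the bounds $\sqrt n\pm(\sqrt d+u)$ except with probability $2e^{-u^2/2}$ (Vershynin, 2012). For small $\gamma\le1/8$, a union bound therefore gives, with probability tending to one,

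$$
\sum_{\beta\le N}x_\beta x_\beta^\top\succeq\tfrac12I,\qquad\sum_{\alpha\in B}x_\alpha x_\alpha^\top\preceq\tfrac1{12}I\quad\text{for all }|B|\le2\gamma N .
$$

Take $6\eta^2\le\gamma$, and enlarge the set $B$ in (3) by the examples of curvature below $1/2$. This shows that the matrix (3) is at least $(\frac12\cdot\frac12-\frac32\cdot\frac1{12})I=I/8$. The minimum is thus $\gamma$-robust, and $0\le x_\beta^\top J_\beta^{-1}x_\beta\le1$.

Unlearning consequently changes a residual angle $\vartheta\in[-\pi,\pi]$ by at most $|\sin\vartheta|$. The new loss is at most $2\vartheta^2\le\pi^2(1-\cos\vartheta)$. Averaging gives $\widehat E_{\rm LOO}\le3\pi^2\eta^2\le30\eta^2$. ■

The proof of theorem 3 establishes $\mathcal G$ here as well. By (12), the Newton steps reproduce local retraining accurately, so the error comes from the choice of minimum. Corollary 1 then shows that the number of minima within $n$ of the lowest cost grows exponentially in $n$, from a multiple of $\log N$ up to a multiple of $N$. This holds for a typical training set, and not merely in expectation.

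## 5 Conclusion

At robust minima, linear unlearning removes the overfitting due to adjusting the weights. What remains is the overfitting due to choosing among minima of comparable cost. It obeys the classical bound for a finite class, and the rate is sharp. A constant error is possible only when the competitors are exponentially many. The same is true of the disappearance of a minimum when the training set is replaced.

The results require independent examples, smooth losses and robust curvature, and so do not cover flat or marginal minima. They identify the number of competitors as the quantity that controls the error, but they do not supply a procedure for computing it.
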